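\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Ii}{\mathsf{I}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\allowdisplaybreaks

\begin{document}

\title{Cache-Aided Linear Function Retrieval from Blind and Adversarial Servers: Storage and Load Within Absolute Constants of Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A library of $N$ files is secret-shared among servers, and $K$ cache-aided users privately retrieve linear functions of it with zero error. Any $I$ servers must learn nothing about the files. Any $J$ servers must suffice, although up to $A\le I$ unidentified servers are adversarial. A wiretapper must learn nothing from the queries, the signals, and whatever the adversarial servers disclose. With $L=J-I-2A\ge1$, the scheme of Yan, Zhou and Tang is within factors $2(1+2A/L)$ and $12(1+2A/L)$ of the optimal storage size and communication load, provided that $K\le N$ or the caches hold at least two files. We show that a second parameter, $L'=J-3A$, governs the cost of the security keys. Using a secret sharing scheme with two thresholds, we construct a retrieval scheme for long files whose storage size and load are simultaneously within factors $3$ and $7$ of optimal, for all $N\ge2$, all $K$ and all feasible cache sizes. Its storage size is exactly optimal when $K\le N(I-A)/L'$. For caches of one file and $K\ge NL'/L$, a second scheme, which needs more storage, attains the optimal load $K/L'$. The earlier scheme exceeds this optimum by the unbounded factor $L'/L$.
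\end{abstract}

\section{Introduction}

In the coded caching problem of Maddah-Ali and Niesen (MAN) \cite{MAN}, a server with $N$ files broadcasts to $K$ users, each of which has filled a cache of $M$ files before choosing its demand. The optimal load is known for uncoded placement \cite{YMAexact}, and Yu, Maddah-Ali and Avestimehr showed that coded placement gains at most a factor $2.00884$ \cite{YMA}. Wan \emph{et al.} attained the same load when the users demand linear combinations of the files \cite{Wan}. The MAN scheme, and many schemes that need fewer packets per file, can be written as a Placement Delivery Array (PDA) \cite{PDA}.

Sengupta, Tandon and Clancy protected the broadcast from a wiretapper by padding every multicast packet with a cached key \cite{STC}. Yan and Tuninetti hid the demands from colluding users with privacy keys \cite{YTprivacy}, superposed the two kinds of keys \cite{YTkey}, and carried the construction over to several coded servers \cite{YTservers}. The approximation guarantees for these secure schemes leave out small caches when $K>N$. For a single server, under the further requirement that a user learn nothing about files it did not request, Fang, Liu and Kang recently obtained a factor $9/2$ at all feasible cache sizes \cite{FLK}.

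Yan, Zhou and Tang \cite{YZT} considered servers that cannot be trusted. Any $I$ of them must be blind to the library, up to $A\le I$ of them may lie, and any $J$ of them must suffice. They called the problem Robust, Secure and Private Scalar Linear Function Retrieval from Blind and Adversarial Servers (RSP-LFR-BA). Their scheme shares both the files and the keys with Shamir polynomials \cite{Shamir} that carry $L=J-I-2A$ symbols each. If $r(M)$ is the single-server load of key superposition, it has storage size $(N+r(M))/L$ and load $r(M)/L$ per server. Their main theorem \cite[Theorem~3]{YZT} bounds the gaps to the optimum as shown in Table~\ref{tab:gaps}. The bounds grow with $A/L$, and the regime $K>N$, $M<2$ is left open. We are not aware of a later improvement for this model.

\begin{table}[ht]
\centering
\caption{Multiplicative gaps to the optimal storage size and communication load}\label{tab:gaps}
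\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Yan, Zhou and Tang \cite{YZT}}&\multicolumn{2}{c}{This work}\\
Regime&Storage&Load&Storage&Load\\\midrule
$K\le N$&$2(1+2A/L)$&$12(1+2A/L)$&$2$&$4$\\
$K>N$, $M\ge2$&$2(1+2A/L)$&$12(1+2A/L)$&$2$&$7$\\
$K>N$, $1\le M<2$&no bound&no bound&$3$&$7$\\
\bottomrule
\end{tabular}
\end{table}

A better converse alone cannot settle the open regime, because the scheme of \cite{YZT} is not order-optimal there. The files must be hidden from $I$ servers, but the keys need only be hidden from the $A$ servers that might help the wiretapper. A polynomial can therefore carry $L'=J-3A=L+(I-A)$ key symbols. The difficulty is that each server must add its key shares to its file shares locally, although the two are packed at different rates.

Our contributions, for the model stated in Section~\ref{sec:model}, are the following.
\begin{enumerate}
\item We give a secret sharing scheme with one reconstruction map and two thresholds, and use it to turn any PDA into an RSP-LFR-BA scheme. Only the linearly independent multicast packets are sent at cost $1/L$, and the others at cost $1/L'$. Some or all of the keys are derived from the file shares and take no storage.
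\item We prove lower bounds for arbitrary, possibly nonlinear, schemes. They show that the scheme obtained from the MAN-PDAs has the gaps in Table~\ref{tab:gaps}.
\item We determine two optima exactly. The minimum storage size is $N/L$ whenever $r(M)\le N(I-A)/L'$. The minimum load at $M=1$, with no limit on storage, is $K/L'$ whenever $K\ge NL'/L$.
\end{enumerate}

The constructions use several known tools. The users' side is key superposition \cite{YTkey,YZT}, and the count of independent multicast packets is from \cite{YMAexact,Wan}. Packing several secrets in a polynomial goes back to \cite{BM,FY}, and bivariate sharing to \cite{BGW}. Sharings that can be read at several rates occur in communication-efficient secret sharing \cite{HLKB,BR}, where the number of contacted servers varies and the secrecy threshold is fixed. Our second scheme uses local conversion of replicated shares \cite{CDI}; see \cite{FIKW} for the use of such shares to lower download cost. Among the lower bounds, Lemma~\ref{lem:key} adapts the grouped-demand argument of \cite[Theorem~2]{FLK} to a setting without file privacy against the users.

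Section~\ref{sec:model} states the model, and Section~\ref{sec:toy} recalls PDAs and works through an example. The results are in Section~\ref{sec:main} and their proofs in Sections~\ref{sec:scheme}--\ref{sec:gap}. Section~\ref{sec:conclusion} concludes.

\paragraph*{Notations}
We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$, $(a)^+=\max\{a,0\}$ and $X_{\mc S}=(X_i)_{i\in\mc S}$. For $\sd b\in\Fq^N$, we put $W_{\sd b}=\sum_nb_nW_n$ and $W_{\sd b,j}=\sum_nb_nW_{n,j}$. Entropy $\Hh$ and mutual information $\Ii$ are in base $q$. The $n\times n$ identity matrix is $\mathrm{Id}_n$, and $\binom nk=0$ for $k>n$.

\section{System Model}\label{sec:model}

The model is that of \cite{YZT}, with the conventions explained in Remark~\ref{rem:model}. Let $N,K,H,A,I,J$ be positive integers with $N\ge2$, $A\le I$ and $I+2A<J\le H$. Define
\begin{equation}\label{eq:DLL}
D=J-2A,\qquad L=D-I,\qquad L'=D-A .
\end{equation}
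Thus $1\le L\le L'$ and $L'-L=I-A$.

The library $W=W_{[N]}$ consists of $N$ independent uniform files in $\Fq^B$. A trusted client with private randomness $U$ gives server $h\in[H]$ the content $Z_h=\chi_h(W,U)\in\Fq^{\lfloor TB\rfloor}$.

\paragraph*{Placement Phase}
User $k\in[K]$ draws private randomness $P_k$ and caches $C_k=\varphi_k(P_k,U,W)\in\Fq^{\lfloor MB\rfloor}$.

\paragraph*{Delivery Phase}
User $k$ has a uniform demand $\sd d_k\in\Fq^N$ and wants $W_{\sd d_k}$. It sends the query $Q_{k,h}=\kappa_{k,h}(\sd d_k,P_k)$ to server $h$, and $Q$ denotes the tuple of all queries. An honest server $h$ broadcasts $X_h=\phi_h(Z_h,Q_{[K],h})\in\Fq^{\lfloor RB\rfloor}$. The servers in a set $\mc A$ with $|\mc A|\le A$ are adversarial. When asked for their signals or contents, they may output any randomized function of what they jointly hold. The variables $W,U,P_1,\ldots,P_K,\sd d_1,\ldots,\sd d_K$ are independent and have finite alphabets.

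An RSP-LFR-BA scheme must meet five constraints.
\begin{enumerate}
\item \emph{Server Security:} $\Ii(W;Z_{\mc I})=0$ for every set $\mc I$ of $I$ servers.
\item \emph{Robust Recovery:} for every set of $J$ servers, there is a decoder that recovers $W$ from the contents they report, for every $\mc A$ and every adversarial strategy.
\item \emph{Robust Decoding:} for every user $k$ and every set of $J$ servers, there is a decoder that recovers $W_{\sd d_k}$ from $\sd d_k$, $C_k$ and the signals of these servers, for every $\mc A$ and every adversarial strategy.
\item \emph{Signal Security:} the queries and the transmitted signals are jointly independent of $W$, for every $\mc A$ and every strategy. The adversarial servers may transmit $Z_{\mc A}$, so this is equivalent to
\begin{equation}\label{eq:sec}
\Ii(W;Q,X_{[H]},Z_{\mc A})=0\qquad\text{for all }\mc A\subseteq[H],\ |\mc A|=A .
\end{equation}
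\item \emph{Demand Privacy:} $\Ii(\sd d_{[K]\setminus\mc S};C_{\mc S},\sd d_{\mc S},Q,Z_{[H]}\mid W)=0$ for every $\mc S\subseteq[K]$.
\end{enumerate}

\begin{definition}
A Memory-Storage-Communication (MSC) triple $(M,T,R)$ is \emph{achievable} if, for every $\epsilon>0$, some scheme with some file length $B$ has memory size, storage size and load at most $M+\epsilon$, $T+\epsilon$ and $R+\epsilon$. For fixed $M$, the infima of $T$ and of $R$ over all achievable triples are denoted by $T^*(M)$ and $R^*(M)$.
\end{definition}

Security forces $M\ge1$ \cite{STC}, so we consider $M\in[1,N]$.

\begin{remark}\label{rem:model}
Three conventions matter for the lower bounds. First, an adversarial server can disclose its whole content; the formal model in \cite{YZT} allows it a signal of $\lfloor TB\rfloor$ symbols. Second, the wiretapper sees the queries. The displayed constraint in \cite{YZT} lists only the signals, but \cite[Remark~1]{YZT} grants the wiretapper the data exchanged between servers and users. Third, the decoders are not told $\mc A$, as in the error-correcting decoder of \cite{YZT}. If the entropy conditions of \cite{YZT} are instead read as revealing $\mc A$ to the decoders, Theorems~\ref{thm:PDA}--\ref{thm:MAN} hold with $D=J-A$ in \eqref{eq:DLL}. Error correction then becomes erasure correction, and Lemma~\ref{lem:singleton} follows by letting $A$ servers output constants.
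\end{remark}

\section{PDAs and a Toy Example}\label{sec:toy}

\subsection{Placement Delivery Array}

\begin{definition}[PDA \cite{PDA}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $\sd A=[a_{j,k}]$ over $\{*\}\cup[S]$ with $Z$ stars in every column, in which every $s\in[S]$ occurs. Whenever two distinct cells satisfy $a_{j,k}=a_{j',k'}\in[S]$, it is required that $j\ne j'$, $k\neq k'$ and $a_{j,k'}=a_{j',k}=*$.
\end{definition}

Split each file into $F$ packets $W_{n,j}$ and view $W$ as a column of $NF$ packets. Attach a fixed sign $\varepsilon_{j,k}\in\{1,-1\}$ to each non-star cell. For $\sd q=(\sd q_1,\ldots,\sd q_K)\in(\Fq^N)^K$, the \emph{delivery matrix} $G_{\sd q}\in\Fq^{S\times NF}$ is defined by
\begin{equation}\label{eq:G}
(G_{\sd q}W)_s=\sum_{(j,k):\,a_{j,k}=s}\varepsilon_{j,k}W_{\sd q_k,j},\qquad s\in[S].
\end{equation}
We call an integer $\varrho\le\min\{S,NF\}$ a \emph{rank bound} of $\sd A$ if, for some choice of signs, $\operatorname{rank}G_{\sd q}\le\varrho$ for all $\sd q$. Every PDA has the rank bound $\min\{S,NF\}$.

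\subsection{A Toy Example}

Let $(N,K,H,A,I,J)=(2,4,5,1,2,5)$, so that $D=3$, $L=1$ and $L'=2$. We use the PDA $[\,1\ 2\ 3\ 4\,]$ over $\mathbb F_7$, and server $h$ has the evaluation point $\alpha_h=h+1$. Each file has two symbols. We do not count the coefficient vectors, whose cost vanishes for long files.

\paragraph*{Server Storage Design}
For $n\in[2]$, choose polynomials $f_n,g_n$ of degree at most two, uniformly subject to
\[
W_n=\big(f_n(0),\ f_n(1)+g_n(1)\big).
\]
For $k\in[4]$, choose a uniform polynomial $v_k$ of degree at most two, and let $V_k=(v_k(0),v_k(1))$. Server $h$ stores the values of these eight polynomials at $\alpha_h$. A file occupies two polynomials, while a key of the same size occupies one.

\paragraph*{Placement and Delivery}
User $k$ draws a uniform $\sd p_k\in\mathbb F_7^2$, caches $V_k+W_{\sd p_k}$, and later sends $\sd q_k=\sd p_k+\sd d_k$. Server $h$ broadcasts the values at $\alpha_h$ of the six polynomials
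\[
g_1,\qquad g_2,\qquad \xi_k=v_k+f_{\sd q_k}\quad(k\in[4]).
\]

\paragraph*{Robust Decoding}
Five values with at most one error determine a polynomial of degree at most two. User $k$ computes $(\xi_k(0),\xi_k(1)+g_{\sd q_k}(1))=V_k+W_{\sd q_k}$ and subtracts its cache.

\paragraph*{Security and Privacy}
The polynomials $f_n$ and $f_n+g_n$ are independent Shamir sharings of the two symbols of $W_n$, so two servers learn nothing. Suppose that server $h$ discloses its content. For any pair $\Delta$, there is a polynomial $u$ of degree at most two with $(u(0),u(1))=\Delta$ and $u(\alpha_h)=0$. Replacing $f_n$ by $f_n+u$ and every $v_k$ by $v_k-q_{k,n}u$ adds $\Delta$ to $W_n$ and changes nothing that the wiretapper sees. The uniform vectors $\sd p_k$ hide the demands.

\paragraph*{Performance}
The scheme achieves $(M,T,R)=(1,4,3)$. The same PDA gives $(1,6,4)$ in \cite{YZT}. Theorem~\ref{thm:MAN} will show that the optimal load is $2$.

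\section{Main Results}\label{sec:main}

\subsection{PDA Based RSP-LFR-BA Schemes}

The following theorem is proved in Section~\ref{sec:scheme}.

\begin{theorem}\label{thm:PDA}
Let $\sd A$ be a $(K,F,Z,S)$ PDA with rank bound $\varrho$, and let $M_{\sd A}=1+\frac ZF(N-1)$.
\begin{enumerate}
\item[(a)] The triple $(M_{\sd A},T_{\sd A},R_{\sd A})$ is achievable, where
\[
R_{\sd A}=\frac{\varrho}{LF}+\frac{S-\varrho}{L'F},\qquad
T_{\sd A}=\max\Big\{\frac NL,\ \frac N{L'}+R_{\sd A}\Big\}.
\]
\item[(b)] If $S/F\ge NL'/L$, the triple
\[
\Big(M_{\sd A},\ \frac NL+\binom{H-1}{A}\frac SF,\ \frac{S}{L'F}\Big)
\]
is also achievable.
\end{enumerate}
Both schemes have subpacketization $LL'F$ over a sufficiently large extension of $\Fq$.
\end{theorem}

For the same PDA, \cite[Theorem~1]{YZT} has storage size $(N+S/F)/L$, load $S/(LF)$ and subpacketization $LF$. Part (a) is never worse in storage or load. If $I>A$, its storage size is strictly smaller when $S>0$, and its load is strictly smaller when $\varrho<S$. The price is a larger field and a factor $L'$ in subpacketization.

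\subsection{Lower Bounds for RSP-LFR-BA Schemes}

Let $\Rc(M)$ be the optimal worst-case load of classical coded caching \cite{MAN} with $N$ files and $K$ users, without security or privacy. Put
\[
\delta=M-1,\qquad\mu=\frac{M-1}{N-1},
\]
and
\begin{equation}\label{eq:psi}
\psi(M)=\max_{s,m}\Big\{s(1-\delta)-\mu\binom s2+m\big(1-(s+m)\mu\big)\Big\},
\end{equation}
where the maximum is over the integers $0\le s\le(K-N+1)^+$ and $0\le m\le\min\{N-1,K\}$. Note that $\psi(M)\ge0$ and $\psi(1)=K$. The next theorem is proved in Section~\ref{sec:bound}.

\begin{theorem}\label{thm:bound}
For every $M\in[1,N]$,
\[
T^*(M)\ge\max\Big\{\frac NL,\ \frac{N+\psi(M)}{L'}\Big\},\qquad
R^*(M)\ge\max\Big\{\frac{\Rc(M)}{L},\ \frac{\psi(M)}{L'}\Big\}.
\]
\end{theorem}

\subsection{Optimality of MAN-PDA Based RSP-LFR-BA Schemes}

\begin{definition}[MAN-PDA \cite{PDA}]
For $t\in[0:K]$, the rows of $\sd A_t$ are the $t$-subsets $\mc T$ of $[K]$, and its ordinary symbols are the $(t+1)$-subsets. The entry in row $\mc T$ and column $k$ is $*$ if $k\in\mc T$, and $\mc T\cup\{k\}$ otherwise. Thus $F=\binom Kt$, $Z/F=t/K$ and $S=\binom K{t+1}$.
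\end{definition}

Let $N_0=\min\{N,K\}$. Let $\rho(M)$ and $\sigma(M)$ interpolate linearly between the values
\[
\rho(M_t)=\frac{\binom K{t+1}-\binom{K-N_0}{t+1}}{\binom Kt},\qquad
\sigma(M_t)=\frac{\binom{K-N_0}{t+1}}{\binom Kt}
\]
at the points $M_t=1+t(N-1)/K$, $t\in[0:K]$. Their sum is the single-server load $r(M)$, with $r(M_t)=\frac{K-t}{t+1}$. Our main theorem is proved in Section~\ref{sec:gap}.

\begin{theorem}\label{thm:MAN}
For $M\in[1,N]$, let
\[
R(M)=\frac{\rho(M)}{L}+\frac{\sigma(M)}{L'},\qquad
T(M)=\max\Big\{\frac NL,\ \frac N{L'}+R(M)\Big\}.
\]
\begin{enumerate}
\item[(a)] Every triple $(M,T,R)$ with $T\ge T(M)$ and $R\ge R(M)$ is achievable.
\item[(b)] For every $M\in[1,N]$,
\[
T(M)\le3\,T^*(M),\qquad R(M)\le7\,R^*(M).
\]
The factor $3$ can be replaced by $2$ if $K\le N$ or $M\ge2$. The factor $7$ can be replaced by $4$ if $K\le N$.
\item[(c)] If $r(M)\le N(I-A)/L'$, then $T^*(M)=T(M)=N/L$. This holds for all $M$ if $K\le N(I-A)/L'$, and for all $K$ if $I>A$ and $M\ge1+L'/(I-A)$.
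\item[(d)] If $K\ge NL'/L$, then $R^*(1)=K/L'$.
\end{enumerate}
\end{theorem}

\begin{remark}[The excluded regime]
Under the condition of part (d), the load $K/L$ of \cite{YZT} at $M=1$ is exactly $1+(I-A)/L$ times the optimum. With $A=L=1$ this factor is $I$, which can be arbitrarily large. Hence the load guarantee of \cite[Theorem~3]{YZT} cannot be extended to $K>N$, $M<2$ for the scheme of that paper, with any factor depending only on $A$ and $L$.
\end{remark}

\begin{remark}[Keys at no storage cost]
The bound $T\ge N/L$ uses only server security and robust recovery. In the range of part (c), secure and private delivery therefore needs no storage beyond what the library itself needs.
\end{remark}

\subsection{Numerical Results}

Table~\ref{tab:num} takes $(H,A,I,J)=(20,1,12,17)$, for which $L=3$ and $L'=14$. The lower bounds come from Theorem~\ref{thm:bound}, with \eqref{eq:yma1} below for $\Rc$, and are rounded down. In the first row, Theorem~\ref{thm:PDA}(b) attains the load bound $100/14$ at a larger storage size. In the last row, the storage size $100/3$ is optimal.

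\begin{table}[ht]
\centering
\caption{Pairs $(T,R)$ for $(H,A,I,J)=(20,1,12,17)$}\label{tab:num}
\begin{tabular}{cccc}
\toprule
$(N,K,M)$&Scheme of \cite{YZT}&Theorem~\ref{thm:MAN}(a)&Lower bounds\\\midrule
$(10,100,1)$&$(36.67,\ 33.33)$&$(10.48,\ 9.76)$&$(7.85,\ 7.14)$\\
$(10,100,1.09)$&$(19.83,\ 16.50)$&$(6.73,\ 6.01)$&$(3.73,\ 3.01)$\\
$(100,10,1)$&$(36.67,\ 3.33)$&$(33.33,\ 3.33)$&$(33.33,\ 3.15)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PDA Based RSP-LFR-BA Schemes}\label{sec:scheme}

This section proves Theorem~\ref{thm:PDA}. Fix an extension $\EE$ of $\Fq$ with
\begin{equation}\label{eq:field}
|\EE|>H+L'+q^{KN}\binom HA SLL' .
\end{equation}
We describe one block, in which every file consists of $F$ packets $W_{n,j}\in\EE^{LL'}$. Longer files consist of many blocks, which use independent client randomness and the same queries.

\subsection{A Secret Sharing Scheme with Two Thresholds}

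Choose $H+L'$ distinct elements $\alpha_1,\ldots,\alpha_H,\gamma_0,\ldots,\gamma_{L'-1}$ of $\EE$. Let $\mc P$ be the space of polynomials in $\EE[x]$ of degree less than $D$. For $\mc B\subseteq[H]$ with $|\mc B|\le D$, let $\mc P_{\mc B}$ be the subspace of polynomials that vanish at $\alpha_h$ for all $h\in\mc B$. Its dimension is $D-|\mc B|$.

We identify $f=(f_0,\ldots,f_{L'-1})\in\mc P^{L'}$ with the bivariate polynomial $f(x,y)=\sum_lf_l(x)y^l$. The first $L$ entries of $f$ are its \emph{head} and the other $L'-L$ entries are its \emph{tail}. Consider the cyclic band
\[
\Omega=\big\{(i,j)\in[0:L'-1]^2:\ (j-i)\bmod L'\in[0:L-1]\big\},
\]
which has $L$ cells in every row and in every column. The reconstruction map is
\[
\pi:\mc P^{L'}\to\EE^{LL'},\qquad\pi(f)=\big(f(\gamma_i,\gamma_j)\big)_{(i,j)\in\Omega}.
\]
The next lemma says that a full vector $f$ hides a packet from $I$ servers, while a head alone carries a whole packet and hides it from $A$ servers.

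\begin{lemma}\label{lem:two}
Let $\mc I,\mc A\subseteq[H]$ with $|\mc I|=I$ and $|\mc A|=A$.
\begin{enumerate}
\item[(a)] The map $f\mapsto\pi(f)$ is a bijection from $\mc P_{\mc I}^{L'}$ to $\EE^{LL'}$.
\item[(b)] The map $u\mapsto\pi(u,0)$, with head $u$ and zero tail, is a bijection from $\mc P_{\mc A}^{L}$ to $\EE^{LL'}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Both domains have dimension $LL'$, so it suffices to show that $\pi(f)=0$ implies $f=0$.

In (a), for each $j$ the polynomial $f(x,\gamma_j)$ vanishes at $I$ points $\alpha_h$ and at $L$ points $\gamma_i$. Its degree is less than $D=I+L$, so it is zero. This holds at $L'$ values of $y$, and $\deg_yf<L'$. Hence $f=0$.

In (b), for each $i$ the polynomial $f(\gamma_i,y)$ has degree less than $L$ and has $L$ roots, so it is zero. Every $f_l$ therefore vanishes at all $L'$ points $\gamma_i$ and at $A$ points $\alpha_h$. Since $L'+A=D$, we get $f_l=0$.
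\end{IEEEproof}

All secrecy claims will follow from a standard fact.

\begin{lemma}\label{lem:shift}
Let $\omega$ be uniform on a finite vector space, and let $\Lambda,\Lambda'$ be linear maps on that space. If $\Lambda$ maps $\ker\Lambda'$ onto its codomain, then $\Lambda\omega$ and $\Lambda'\omega$ are independent.
\end{lemma}

\begin{IEEEproof}
Given $\Lambda'\omega$, the vector $\omega$ is uniform on a coset of $\ker\Lambda'$. Hence $\Lambda\omega$ is uniform on the codomain.
\end{IEEEproof}

\subsection{PDA Based Scheme}

\paragraph*{Server Storage Design}
For every packet, the client independently draws $w_{n,j}$ uniformly from $\pi^{-1}(W_{n,j})$. It can do so by adding a uniform element of $\ker\pi$ to a fixed preimage. Stack the heads in $\sd w^0\in\mc P^{NFL}$ and the tails in $\sd w^1\in\mc P^{NF(L'-L)}$. The client also draws an independent uniform $\sd e\in\mc P^{E}$, where
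\begin{equation}\label{eq:E}
E=\big(SL-(NF-\varrho)(L'-L)\big)^+ .
\end{equation}
The vector $\sd z=(\sd w^0,\sd w^1,\sd e)$ is uniform on $\mc P^{NFL'+E}$, and $W$ is a linear function of it. Server $h$ stores
\[
Z_h=\sd z(\alpha_h).
\]
The keys are derived from $\sd z$ through a public matrix $\Gamma\in\EE^{SL\times(NFL'+E)}$, chosen in Lemma~\ref{lem:Gamma}. Write $\Gamma\sd z=(v_1,\ldots,v_S)$ with $v_s\in\mc P^L$, and set
\[
V_s=\pi(v_s,0),\qquad s\in[S].
\]

\paragraph*{Placement Phase}
User $k$ draws a uniform $\sd p_k\in\Fq^N$ and caches
\begin{equation}\label{eq:cache}
C_k=\Big(\sd p_k,\ \big(W_{[N],j}\big)_{j:\,a_{j,k}=*},\ \big(V_{a_{j,k}}+\varepsilon_{j,k}W_{\sd p_k,j}\big)_{j:\,a_{j,k}\ne*}\Big).
\end{equation}

\paragraph*{Delivery Phase}
User $k$ sends $\sd q_k=\sd p_k+\sd d_k$ to every server. Since $\operatorname{rank}G_{\sd q}\le\varrho\le NF$, we can fix for each $\sd q$ a matrix $G'_{\sd q}\in\Fq^{\varrho\times NF}$ of rank $\varrho$ whose row space contains that of $G_{\sd q}$. Define
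\begin{equation}\label{eq:xi}
\bm\xi=\Big(\Gamma\sd z+(G_{\sd q}\otimes\mathrm{Id}_L)\sd w^0,\ \ (G'_{\sd q}\otimes\mathrm{Id}_{L'-L})\sd w^1\Big)\in\mc P^{SL+\varrho(L'-L)}.
\end{equation}
Every entry of $\bm\xi$ is an $\EE$-linear combination of entries of $\sd z$. Server $h$ can therefore compute and send
\[
X_h=\big(\sd q,\bm\xi(\alpha_h)\big).
\]

\begin{lemma}\label{lem:Gamma}
There is a matrix $\Gamma$ such that, for every $\sd q$ and every set $\mc A$ of $A$ servers, the linear map
\[
\Phi_{\sd q,\mc A}:\ \mc P_{\mc A}^{NFL'+E}\to\EE^{NFLL'}\times\mc P_{\mc A}^{SL+\varrho(L'-L)},\qquad\sd z\mapsto(W,\bm\xi),
\]
is surjective.
\end{lemma}

\begin{IEEEproof}
We first find a matrix that works for one pair $(\sd q,\mc A)$. The second block of \eqref{eq:xi} applies $\varrho(L'-L)$ independent rows to $(\sd w^1,\sd e)$. By \eqref{eq:E}, the length of $(\sd w^1,\sd e)$ satisfies
\[
NF(L'-L)+E\ge\varrho(L'-L)+SL .
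\]
We can thus add $SL$ rows, forming a matrix $\Gamma_1$, so that all the rows remain independent. Take
\[
\Gamma=\big[-G_{\sd q}\otimes\mathrm{Id}_L\ \big|\ \Gamma_1\big].
\]
Then $\bm\xi$ does not depend on $\sd w^0$. It takes every value in $\mc P_{\mc A}^{SL+\varrho(L'-L)}$ as the entries of $(\sd w^1,\sd e)$ range over $\mc P_{\mc A}$. Once $(\sd w^1,\sd e)$ is fixed, Lemma~\ref{lem:two}(b) lets us choose $\sd w^0\in\mc P_{\mc A}^{NFL}$ so that $W$ takes any prescribed value. Hence $\Phi_{\sd q,\mc A}$ is surjective for this $\Gamma$.

Now treat the entries of $\Gamma$ as indeterminates, and fix a basis of $\mc P_{\mc A}$. In the matrix of $\Phi_{\sd q,\mc A}$, the $SLL'$ rows that give the first block of $\bm\xi$ are affine in these indeterminates, and the other rows are constant. By the preceding paragraph, some minor that uses all the rows is a nonzero polynomial, and its degree is at most $SLL'$. Multiply one such minor for each of the $q^{KN}\binom HA$ pairs. By \eqref{eq:field}, the product is a nonzero polynomial of degree less than $|\EE|$. It is therefore nonzero at some $\Gamma$ over $\EE$.
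\end{IEEEproof}

\subsection{Verification of Constraint Conditions}\label{sec:verify}

\paragraph*{Server Security}
The kernel of $\sd z\mapsto Z_{\mc I}$ is $\mc P_{\mc I}^{NFL'+E}$. By Lemma~\ref{lem:two}(a), $W$ takes every value on this kernel. Lemma~\ref{lem:shift} gives $\Ii(W;Z_{\mc I})=0$.

\paragraph*{Robust Recovery}
The evaluations of $\mc P$ at $J$ points form a Reed--Solomon code of minimum distance $J-D+1=2A+1$. Any $J$ reported contents with at most $A$ errors thus determine $\sd z$, and hence $W$.

\paragraph*{Robust Decoding}
From any $J$ signals, a user recovers $\sd q$ by majority and $\bm\xi$ by Reed--Solomon decoding. The second block of $\bm\xi$ determines $(G_{\sd q}\otimes\mathrm{Id}_{L'-L})\sd w^1$. For every $s$, the user therefore knows both the head and the tail of
\[
(v_s,0)+\sum_{n,j}(G_{\sd q})_{s,(n,j)}\,w_{n,j}.
\]
Applying $\pi$ gives
\begin{equation}\label{eq:Y}
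Y_s=V_s+(G_{\sd q}W)_s,\qquad s\in[S].
\end{equation}
If $a_{j,k}=*$, user $k$ computes $W_{\sd d_k,j}$ from its cache. Suppose that $a_{j,k}=s$. Every other cell $(j',k')$ with entry $s$ has $a_{j',k}=*$, so user $k$ can remove the corresponding term of \eqref{eq:G} from $Y_s$. What remains is $V_s+\varepsilon_{j,k}W_{\sd q_k,j}$. Subtracting the cached packet $V_s+\varepsilon_{j,k}W_{\sd p_k,j}$ leaves $\varepsilon_{j,k}W_{\sd d_k,j}$.

\paragraph*{Signal Security}
The queries are independent of $\sd z$, so we may fix $\sd q$. By Lemma~\ref{lem:Gamma}, $W$ takes every value on the set of vectors $\sd z$ with $Z_{\mc A}=0$ and $\bm\xi=0$. By Lemma~\ref{lem:shift}, $W$ is independent of $(\bm\xi,Z_{\mc A})$. All honest signals are functions of $(\sd q,\bm\xi)$, so \eqref{eq:sec} holds.

\paragraph*{Demand Privacy}
For $k\notin\mc S$, the query $\sd q_k$ is $\sd d_k$ padded with the independent uniform vector $\sd p_k$. The tuple $(W,U,\sd p_{\mc S},\sd d_{\mc S},\sd q)$ is therefore independent of $\sd d_{[K]\setminus\mc S}$. It determines $W$, $C_{\mc S}$, $\sd d_{\mc S}$, $Q$ and $Z_{[H]}$.

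\subsection{Performance}

A file has $LL'F$ symbols of $\EE$ per block. The vectors $\sd p_k$ and $\sd q$ are common to all blocks, so their normalized size tends to zero. By \eqref{eq:cache}, a user holds $ZN+F-Z$ packets, which gives $M_{\sd A}$. By \eqref{eq:xi}, the load is
\[
\frac{SL+\varrho(L'-L)}{LL'F}=\frac{\varrho}{LF}+\frac{S-\varrho}{L'F}=R_{\sd A}.
\]
By \eqref{eq:E}, the storage size is
\[
\frac{NFL'+E}{LL'F}=\frac{\max\{NFL',\ NFL+SL+\varrho(L'-L)\}}{LL'F}=T_{\sd A}.
\]
This proves Theorem~\ref{thm:PDA}(a).

\subsection{A Scheme with Smaller Load}

We now prove Theorem~\ref{thm:PDA}(b). The first scheme spends part of its load on the tails. Here we avoid that cost by letting the reconstruction map depend on the queries.

By assumption, $SL\ge NFL'$. A vector $\bm\xi\in\mc P^{SL}$ can then be read in two ways. Cutting it into $S$ heads and applying $\pi(\cdot,0)$ to each gives $S$ packets, denoted by $\pi_0(\bm\xi)$. Cutting its first $NFL'$ entries into $NF$ vectors of length $L'$ and applying $\pi$ to each gives $NF$ packets, denoted by $\pi_1(\bm\xi)$. For $\theta\in\EE$, define
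\[
\Psi_{\sd q}(\bm\xi)=\theta\,\pi_0(\bm\xi)+G_{\sd q}\,\pi_1(\bm\xi)\in\EE^{SLL'}.
\]
For every set $\mc B$ of $A$ servers, $\pi_0$ is bijective on $\mc P_{\mc B}^{SL}$ by Lemma~\ref{lem:two}(b). The determinant of the restriction of $\Psi_{\sd q}$ to $\mc P_{\mc B}^{SL}$ is therefore a polynomial in $\theta$ of degree exactly $SLL'$. By \eqref{eq:field}, we can fix $\theta$ so that this restriction is bijective for all $\sd q$ and all $\mc B$.

\paragraph*{Server Storage Design}
Draw the vectors $w_{n,j}$ as before. Concatenate them and append zeros to obtain $\sd w\in\mc P^{SL}$, so that $\pi_1(\sd w)=W$. For every set $\mc B$ of $A$ servers, draw an independent uniform $U_{\mc B}\in\EE^{SLL'}$. Server $h$ stores the $NFL'$ symbols of the vectors $w_{n,j}(\alpha_h)$ and all $U_{\mc B}$ with $h\notin\mc B$. The keys are
\[
V=(V_1,\ldots,V_S)=\theta\,\pi_0(\sd w)+\sum_{\mc B}U_{\mc B}.
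\]

\paragraph*{Placement and Delivery}
The caches are given by \eqref{eq:cache}, and the queries are unchanged. Let $\sd u_{\mc B}$ be the unique element of $\mc P_{\mc B}^{SL}$ with $\Psi_{\sd q}(\sd u_{\mc B})=U_{\mc B}$, and put
\[
\bm\xi=\sd w+\sum_{\mc B}\sd u_{\mc B}.
\]
Server $h$ sends $(\sd q,\bm\xi(\alpha_h))$. It can do so because it can compute $\sd u_{\mc B}$ when $h\notin\mc B$, while $\sd u_{\mc B}(\alpha_h)=0$ when $h\in\mc B$.

\paragraph*{Verification}
A user recovers $\sd q$ and $\bm\xi$ as before and computes
\[
\Psi_{\sd q}(\bm\xi)=\theta\,\pi_0(\sd w)+G_{\sd q}W+\sum_{\mc B}U_{\mc B}=V+G_{\sd q}W .
\]
This is \eqref{eq:Y}, so decoding succeeds. The $U_{\mc B}$ are independent of $\sd w$. Server security, robust recovery and demand privacy thus follow as in Section~\ref{sec:verify}.

For signal security, fix $\sd q$ and $\mc A$. Both $W$ and $(\bm\xi,Z_{\mc A})$ are linear in the uniform vector $((w_{n,j}),(U_{\mc B}))$. By Lemma~\ref{lem:two}(b), any value of $W$ arises from some choice with all $w_{n,j}\in\mc P_{\mc A}^{L'}$. For such a choice, take $U_{\mc A}=-\Psi_{\sd q}(\sd w)$ and $U_{\mc B}=0$ for $\mc B\ne\mc A$. Then $\sd u_{\mc A}=-\sd w$, so $\bm\xi=0$. Also $Z_{\mc A}=0$, because no server in $\mc A$ stores $U_{\mc A}$. Lemma~\ref{lem:shift} now gives \eqref{eq:sec}.

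\paragraph*{Performance}
Per block, a server sends $SL$ symbols and stores $NFL'+\binom{H-1}ASLL'$ symbols. Dividing by $LL'F$ proves Theorem~\ref{thm:PDA}(b).

\section{Lower Bounds on Storage Size and Communication Load}\label{sec:bound}

This section proves Theorem~\ref{thm:bound}. The function $\psi$ is continuous. So is $\Rc$ for $M>0$, since it is convex by memory sharing. It therefore suffices to prove the bounds for an arbitrary scheme with sizes $(M,T,R)$. Entropies in this section are divided by $B$. We begin with the usual Singleton argument.

\begin{lemma}\label{lem:singleton}
For every set $\mc D$ of $D$ servers, $W$ is a function of $Z_{\mc D}$, and $W_{\sd d_k}$ is a function of $(X_{\mc D},\sd d_k,C_k)$.
\end{lemma}

\begin{IEEEproof}
Extend $\mc D$ to a set of $J$ servers by two disjoint sets $\mc A_1,\mc A_2$ of size $A$. Consider two outcomes $\omega_1,\omega_2$ of positive probability with the same value of $(X_{\mc D},\sd d_k,C_k)$. In one attack, $\mc A_1$ always outputs the constant $X_{\mc A_1}(\omega_2)$. In another, $\mc A_2$ always outputs the constant $X_{\mc A_2}(\omega_1)$. The decoder has the same input at $\omega_1$ under the first attack as at $\omega_2$ under the second. It is correct in both cases, so $W_{\sd d_k}$ agrees at $\omega_1$ and $\omega_2$. The same argument applies to the stored contents.
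\end{IEEEproof}

Fix sets $\mc A\subseteq\mc I\subseteq\mc D$ of sizes $A$, $I$ and $D$. Then $|\mc D\setminus\mc I|=L$ and $|\mc D\setminus\mc A|=L'$. Fix also a value of $P_{[K]}$ of positive probability. We use only single-file demands $d=(d_1,\ldots,d_K)\in[N]^K$. Each $d$ now determines the queries, and we write $X_h^d$ for the resulting signal, which is a function of $Z_h$. The caches are functions of $(W,U)$, whose distribution is not changed by these choices.

\subsection{Bounds from Server Security}

By Lemma~\ref{lem:singleton} and server security,
\[
N=\Hh(W\mid Z_{\mc I})\le\Hh(Z_{\mc D\setminus\mc I})\le LT .
\]
Next, fix a value $z$ of $Z_{\mc I}$ of positive probability. Since $W$ is independent of $Z_{\mc I}$, every library $w$ has a value $u(w)$ of $U$, of positive probability, for which $Z_{\mc I}=z$. Run the scheme with $U=u(W)$. The caches and signals become deterministic functions of the library, and $X^d_{\mc I}$ becomes a constant for each $d$. By Lemma~\ref{lem:singleton}, user $k$ recovers $W_{d_k}$ from $d$, $C_k$ and $X^d_{\mc D\setminus\mc I}$. This is a classical caching scheme with memory $M$ and load at most $LR$. Hence $LR\ge\Rc(M)$.

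\subsection{Bounds from Signal Security}

In the next lemma, inequality \eqref{eq:res} and the device of letting earlier users demand a common file follow \cite{FLK}. The bound in that paper starts from the file privacy of one user, which is not available here.

\begin{lemma}\label{lem:key}
Let $W_1,\ldots,W_N$ be independent with entropy $1$ each, and let $\Hh(C_k)\le M$ for $k\in[K]$. Suppose that for every $d\in[N]^K$ there is a variable $X^d$, independent of $W$, with $\Hh(W_{d_k}\mid C_k,X^d)=0$ for all $k$. Then $\Hh(X^d)\ge\psi(M)$ for some $d$.
\end{lemma}

\begin{IEEEproof}
Since $\Ii(C_k;W_{d_k}\mid X^d)=1$, we have
\begin{equation}\label{eq:res}
\Hh(C_k\mid X^d,W_{d_k})\le M-1=\delta .
\end{equation}
If all users in a set $\mc S$ demand file $1$ under $d$, it follows that
\begin{equation}\label{eq:leak}
\Hh(W_{[2:N]}\mid C_{\mc S},X^d,W_1)\ge N-1-\Hh(C_{\mc S}\mid X^d,W_1)\ge(N-1)(1-|\mc S|\mu).
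\end{equation}
Fix $(s,m)$ attaining the maximum in \eqref{eq:psi}, and note that $s+m\le K$.

We first choose distinct users $k_1,\ldots,k_s$ such that, with $\mc S_i=\{k_1,\ldots,k_i\}$,
\begin{equation}\label{eq:fresh}
\Hh(C_{k_i}\mid C_{\mc S_{i-1}},W_1)\ge1-(i-1)\mu,\qquad i\in[s].
\end{equation}
Suppose that $\mc S_{i-1}$ has been chosen. As $i\le K-N+1$, there is a set $\mc G$ of $N-1$ users outside $\mc S_{i-1}$. Let $d$ assign the files $2,\ldots,N$ to $\mc G$ and file $1$ to everyone else. Then
\[
\sum_{k\in\mc G}\Hh(C_k\mid C_{\mc S_{i-1}},W_1)\ge\Hh(C_{\mc G}\mid C_{\mc S_{i-1}},X^d,W_1)\ge\Hh(W_{[2:N]}\mid C_{\mc S_{i-1}},X^d,W_1).
\]
By \eqref{eq:leak}, some $k_i\in\mc G$ satisfies \eqref{eq:fresh}.

Now let $\mc G'$ be any set of $m$ users outside $\mc S_s$. Han's inequality states that the average entropy of the $m$-subsets of $N-1$ variables is at least $m/(N-1)$ times their joint entropy. Hence there is an $m$-subset $\mc M\subseteq[2:N]$ with
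\begin{equation}\label{eq:han}
\Hh(W_{\mc M}\mid C_{\mc S_s\cup\mc G'},W_1)\ge\frac m{N-1}\Hh(W_{[2:N]}\mid C_{\mc S_s\cup\mc G'},W_1)\ge m\big(1-(s+m)\mu\big).
\end{equation}
The last step uses \eqref{eq:leak} for the demand $(1,\ldots,1)$.

Finally, let $d$ assign the files in $\mc M$ to $\mc G'$ and file $1$ to everyone else. Then
\begin{align*}
\Hh(X^d)&\ge\sum_{i=1}^s\Ii(X^d;C_{k_i}\mid C_{\mc S_{i-1}},W_1)+\Hh(X^d\mid C_{\mc S_s\cup\mc G'},W_1)\\
&\ge\sum_{i=1}^s\big(1-(i-1)\mu-\delta\big)+\Hh(W_{\mc M}\mid C_{\mc S_s\cup\mc G'},W_1).
\end{align*}
The second step uses \eqref{eq:res}, \eqref{eq:fresh} and the fact that $\mc G'$ decodes $W_{\mc M}$. By \eqref{eq:han}, the right side is at least $\psi(M)$.
\end{IEEEproof}

To apply the lemma, put $X^d=X^d_{\mc D\setminus\mc A}$. The queries are independent of $(W,U)$, and those determined by $d$ have positive probability. Thus \eqref{eq:sec} implies that $W$ is independent of $(X^d,Z_{\mc A})$ for every $d$.

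Condition on a value of $Z_{\mc A}$ of positive probability. Under the conditional distribution, $W$ is uniform and independent of each $X^d$, and $X^d_{\mc A}$ is constant. By Lemma~\ref{lem:singleton}, the hypotheses of Lemma~\ref{lem:key} hold. For the demand $d$ that it provides,
\[
L'R\ge\Hh(X^d)\ge\psi(M).
\]
Under the same distribution, both $W$ and $X^d$ are functions of $Z_{\mc D\setminus\mc A}$. Therefore
\[
L'T\ge\Hh(W,X^d)=N+\Hh(X^d)\ge N+\psi(M).
\]
This completes the proof of Theorem~\ref{thm:bound}.

\section{Optimality of the MAN-PDA Based Schemes}\label{sec:gap}

This section proves Theorem~\ref{thm:MAN}. We drop the argument $M$ from $\rho,\sigma,r,\psi,\Rc$ and write $\bar\mu=1-\mu$.

\subsection{Achievability}

The number $\binom K{t+1}-\binom{K-N_0}{t+1}$ is a rank bound of $\sd A_t$. This count is due to \cite{YMAexact,Wan}, and we include a short proof. Let $b_1,\ldots,b_K$ be a basis of $\Fq^K$, and let $b_{\mc T}$ be the exterior product of the $b_k$, $k\in\mc T$, in increasing order. Choose the signs by $b_k\wedge b_{\mc T}=\varepsilon_{\mc T,k}\,b_{\mc T\cup\{k\}}$. Then $G_{\sd q}$ is the matrix of the map
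\[
\big(\textstyle\bigwedge^t\Fq^K\big)^N\to\bigwedge^{t+1}\Fq^K,\qquad
(\omega_1,\ldots,\omega_N)\mapsto\displaystyle\sum_{n}\eta_n\wedge\omega_n,\qquad\eta_n=\sum_kq_{k,n}b_k .
\]
Take a basis of $\Fq^K$ whose first $N_0$ vectors span a space containing every $\eta_n$. The image lies in the span of those products of $t+1$ basis vectors that involve one of the first $N_0$. There are $\binom K{t+1}-\binom{K-N_0}{t+1}$ such products, and this number is at most $\min\{S,NF\}$.

Stacking PDAs vertically, with disjoint sets of ordinary symbols, gives a PDA. The parameters $F,Z,S$ and the rank bounds add. If $M\in[M_t,M_{t+1}]$ is rational, a suitable stack of copies of $\sd A_t$ and $\sd A_{t+1}$ has $Z/F=\mu$, $\varrho/F=\rho$ and $(S-\varrho)/F=\sigma$. Theorem~\ref{thm:PDA}(a) then gives the triple $(M,T(M),R(M))$. Irrational $M$ follows by continuity, and part (a) is proved.

\subsection{Comparison with the Lower Bounds}

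Let
\[
c_k(t)=\binom{K-k}t\Big/\binom Kt=\binom{K-t}k\Big/\binom Kk .
\]
Summing the first expression gives $\rho(M_t)=\sum_{k=1}^{N_0}c_k(t)$ and $\sigma(M_t)=\sum_{k=N_0+1}^Kc_k(t)$. The second expression shows that $c_k(t)$ is a convex sequence in $t$, and that its mean is $\bar\mu^k$ when $t$ is binomial with parameters $(K,\mu)$. Jensen's inequality for the linear interpolation of $c_k$ yields
\begin{equation}\label{eq:geo}
\rho\le\sum_{k=1}^{N_0}\bar\mu^k\le N,\qquad\sigma\le\sum_{k=N_0+1}^{K}\bar\mu^k .
\end{equation}
In particular,
\begin{equation}\label{eq:r}
r\le K,\qquad\text{and}\qquad r\le\frac{\bar\mu}{\mu}=\frac{N-M}{M-1}\quad\text{if }M>1 .
\end{equation}

We use two published bounds for classical caching. By \cite[Theorem~2]{YMA}, with $\alpha=\ell=1$ in the notation of that paper,
\begin{equation}\label{eq:yma1}
\Rc\ge s-\frac{s(s+1)}{2}\cdot\frac MN\qquad\text{for }s\in[N_0]\text{ with }\frac{s(s+1)}2\le N .
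\end{equation}
By \cite[Section~IV-A and Lemma~1; see also Remark~3]{YMA}, the decentralized load is within a factor $2.00884$ of $\Rc$, that is,
\begin{equation}\label{eq:yma2}
\sum_{k=1}^{N_0}\Big(1-\frac MN\Big)^k\le2.00884\,\Rc .
\end{equation}

\begin{lemma}\label{lem:rho}
For all $M\in[1,N]$, we have $\rho\le4\Rc$.
\end{lemma}

\begin{IEEEproof}
Put $c=1-1/N$, so that $1-M/N=c\bar\mu$. If $N_0\le2$, then $\rho\le2\bar\mu$, while \eqref{eq:yma1} with $s=1$ gives $\Rc\ge c\bar\mu\ge\bar\mu/2$.

If $N_0=N=3$, then \eqref{eq:yma1} gives $\Rc\ge\max\{2\bar\mu/3,\ 2\bar\mu-1\}$. For $\bar\mu\le3/4$,
\[
\bar\mu+\bar\mu^2+\bar\mu^3\le\tfrac{37}{16}\bar\mu\le\tfrac83\bar\mu .
\]
On $[3/4,1]$, the function $\bar\mu+\bar\mu^2+\bar\mu^3-4(2\bar\mu-1)$ is convex and negative at both endpoints, so it is negative throughout.

It remains to treat $N\ge4$. The sequences $c^k$ and $\bar\mu^k$ are nonincreasing. By Chebyshev's sum inequality and \eqref{eq:geo},
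\[
\sum_{k=1}^{N_0}(c\bar\mu)^k\ge\frac{\rho}{N_0}\sum_{k=1}^{N_0}c^k\ge\frac{\rho}{N}\sum_{k=1}^{N}c^k=c(1-c^N)\rho .
\]
The coefficient $c(1-c^N)$ equals $525/1024$ for $N=4$, and is at least $\frac45(1-e^{-1})$ for $N\ge5$. Both numbers exceed $0.505$. Since $2.00884/0.505<4$, the claim follows from \eqref{eq:yma2}.
\end{IEEEproof}

\begin{lemma}\label{lem:sigma}
For all $M\in[1,N]$, we have $\sigma\le3\psi$ and $\sigma\le N+2\psi$.
\end{lemma}

\begin{IEEEproof}
If $K\le N$, then $\sigma=0$. Let $K>N$, and recall that $\delta=(N-1)\mu$. By \eqref{eq:geo},
\begin{equation}\label{eq:sig}
\sigma\le K-N,\qquad\mu\sigma\le\bar\mu^{N+1}\le\bar\mu e^{-\delta}.
\end{equation}

\emph{Case 1: $\delta\ge1/2$.} Then $1/(2\mu)\le N-1$. In \eqref{eq:psi}, take $s=0$ and let $m$ be an integer nearest to $1/(2\mu)$. We get
\[
\mu\psi\ge\mu m(1-\mu m)\ge\frac{1-\mu^2}4\ge\frac{\bar\mu}4 .
\]
Hence $\sigma\le4e^{-1/2}\psi\le3\psi$. Also $\mu(N+2\psi)\ge\delta+\bar\mu/2\ge\bar\mu\ge\mu\sigma$.

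\emph{Case 2: $\delta<1/2$.} Take $m=N-1$ and $s=\min\{K-N,\lceil(1-2\delta)/\mu\rceil\}$, where $s=K-N$ if $\mu=0$. Then $\mu(s-1)\le1-2\delta$, so
\begin{equation}\label{eq:psilow}
\psi\ge(N-1)(1-\delta)+s(1-2\delta)-\mu\binom s2\ge(N-1)(1-\delta)+\frac{s(1-2\delta)}2 .
\end{equation}
Suppose first that $s\mu<1-2\delta$. Then $s=K-N$ and $(N-1)(1-\delta)\ge(N-1)s\mu=s\delta$. So \eqref{eq:psilow} gives $\psi\ge s/2\ge\sigma/2$, and both claims hold.

Suppose next that $s\mu\ge1-2\delta$. Then $\mu>0$, and \eqref{eq:psilow} gives
\[
2\mu\psi\ge2\delta(1-\delta)+(1-2\delta)^2=1-2\delta+2\delta^2 .
\]
By \eqref{eq:sig}, $\mu\sigma\le e^{-\delta}\le1-\delta+\delta^2/2$. Therefore
\[
2\mu(3\psi-\sigma)\ge1-4\delta+5\delta^2>0,\qquad
\mu(N+2\psi)\ge1-\delta+2\delta^2\ge\mu\sigma ,
\]
which proves both claims.
\end{IEEEproof}

\subsection{Upper Bound for $T(M)/T^*(M)$}

By \eqref{eq:geo}, Lemma~\ref{lem:sigma} and Theorem~\ref{thm:bound},
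\[
\frac N{L'}+R(M)=\frac\rho L+\frac{N+\sigma}{L'}\le\frac NL+\frac{2(N+\psi)}{L'}\le3\,T^*(M).
\]
Since also $N/L\le T^*(M)$, we obtain $T(M)\le3T^*(M)$. If $K\le N$ or $M\ge2$, then $r\le N$ by \eqref{eq:r}. In that case $R(M)\le r/L\le N/L$, and $T(M)\le2N/L\le2T^*(M)$.

If $r\le N(I-A)/L'$, then
\[
R(M)\le\frac rL\le\frac{N(L'-L)}{LL'}=\frac NL-\frac N{L'} .
\]
Thus $T(M)=N/L$, which meets Theorem~\ref{thm:bound}. The two sufficient conditions in part (c) follow from \eqref{eq:r}.

\subsection{Upper Bound for $R(M)/R^*(M)$}

By Lemmas~\ref{lem:rho} and~\ref{lem:sigma} and Theorem~\ref{thm:bound},
\[
R(M)=\frac\rho L+\frac\sigma{L'}\le4\,\frac{\Rc}L+3\,\frac\psi{L'}\le7\,R^*(M).
\]
If $K\le N$, then $\sigma=0$ and the factor is $4$. This completes part (b).

For part (d), the PDA $\sd A_0$ has $F=1$, $Z=0$ and $S=K$. When $K\ge NL'/L$, Theorem~\ref{thm:PDA}(b) gives $R^*(1)\le K/L'$. Theorem~\ref{thm:bound} gives $R^*(1)\ge\psi(1)/L'=K/L'$. The proof of Theorem~\ref{thm:MAN} is complete.

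\section{Conclusion}\label{sec:conclusion}

In the RSP-LFR-BA problem, the files and the keys face different coalitions of servers. Sharing them with different thresholds gives a storage size and a load within factors $3$ and $7$ of optimal at every cache size. The minimum storage size is exactly $N/L$ when $r(M)\le N(I-A)/L'$, and the minimum load at $M=1$ is exactly $K/L'$ when $K\ge NL'/L$. We have not determined the whole MSC region. In particular, we do not know how much storage the load $K/L'$ requires, since our scheme for it replicates the key material.

\end{document}
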